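\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}

\def\d{\mathrm{d}}
\def\sE{\mathbb{E}}\def\sP{\mathbb{P}}\def\sR{\mathbb{R}}\def\sN{\mathbb{N}}
\def\cB{\mathcal{B}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\Par{\mathsf{E}}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Where is square-root regret necessary in\\ continuous-time linear-quadratic reinforcement learning?}
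\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Upper bounds on the regret of episodic linear-quadratic (LQ) reinforcement learning are usually stated at a fixed unknown parameter, while minimax lower bounds let the parameter move with the number $N$ of episodes. We determine which regret orders are attainable at fixed parameters, and how much entropy regularisation suffices to attain them. For an arbitrary parameter set and every $\alpha\in(0,1/2)$, we give a necessary and sufficient condition for one algorithm to have regret $\cO(N^\alpha)$ at each point of the set. For piecewise analytic sets there is a dichotomy. If the set contains a null curve of the Fisher information of the optimal policy, then every algorithm has regret of order at least $\sqrt N$, along a subsequence, at all but countably many points of that curve. Otherwise one algorithm with Gaussian policies has regret $\cO(\omega(N)\ln N)$ at every point, where $\omega$ diverges as slowly as desired. This includes the points at which the optimal policy does not identify the model. We locate the null curves for all scalar problems and for time-invariant problems in any dimension. For instance, with scalar running cost $x^2+a^2$ and terminal cost $Mx^2$, square-root regret can be avoided at every parameter if and only if $M=0$.

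\medskip
\noindent\textbf{Key words.} Continuous-time reinforcement learning, linear-quadratic, entropy regularisation, pointwise regret, Fisher information, superefficiency

\medskip
\noindent\textbf{AMS subject classifications.} 93E35, 49N10, 62L05, 62F12

\section{Introduction}

An agent in reinforcement learning (RL) may have to act suboptimally in order to learn the system that it controls. In the entropy-regularised framework of \cite{WZZ}, the amount of such exploration is set by a single weight $\varrho$. Szpruch, Treetanthiploet and Zhang \cite{STZ} studied the choice of this weight for finite-horizon LQ problems with an unknown drift parameter $\theta^\star$. With a weight of order $m^{-1/2}\ln m$ in the $m$-th episode, they obtained an expected regret $\cO(\sqrt N\ln N)$ over $N$ episodes, and they proved a similar bound for proximal policy updates.

\paragraph{Regret at a fixed parameter.}
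The bounds of \cite{STZ} are pointwise: $\theta^\star$ is fixed, $N$ tends to infinity, and the constant may depend on $\theta^\star$. In the same sense, polylogarithmic regret is attainable when $\theta^\star$ is \emph{self-exploring}, that is, when its optimal policy identifies the model \cite{BGHZ,STZ21}. It is tempting to conclude that $\sqrt N$ is the right order at the remaining parameters. Minimax lower bounds do not show this, because their hard instance changes with $N$. This leaves two questions. A) On which sets of parameters can one algorithm beat the order $\sqrt N$ at every point? B) How much entropy does such an algorithm have to spend?

\paragraph{Main contributions.}
We answer both questions in any dimension, with time-dependent costs and without a prior bound on $\theta^\star$. The Fisher information of the optimal policy defines a degenerate Riemannian metric on the parameter space. We call its null curves \emph{blind arcs}.
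\begin{itemize}
\item For every $\alpha\in(0,1/2)$, we characterise the sets on which regret $\cO(N^\alpha)$ is attainable pointwise (Theorem \ref{thm:sets}). The sets are arbitrary, and no logarithmic factor is lost. Whenever such an order is attainable, it is attainable with a nearly logarithmic total entropy weight. Thus a polynomial entropy budget is never needed below the exponent $1/2$.

\item On a piecewise analytic parameter set, such as the whole space, one algorithm has regret $\cO(\ln N)$ at self-exploring points, $\cO(\sqrt N)$ on blind arcs, and $\cO(\omega(N)\ln N)$ at all other points, for any prescribed $\omega(N)\uparrow\infty$ (Theorem \ref{thm:upper}). On the whole space each order has a matching lower bound (Theorem \ref{thm:lower}). In particular, an algorithm can have regret $o(\sqrt N)$ at only countably many points of a blind arc.

\item For the scalar model of \cite{STZ}, blind arcs exist only for an explicit family of costs, and they then form a single parabola (Theorem \ref{thm:scalar}). For all other costs, the pointwise regret improves from $\sqrt N\ln N$ to $\omega(N)\ln N$ at \emph{every} parameter. For time-invariant, purely quadratic costs in any dimension, this happens precisely when there is one input and no terminal cost (Theorem \ref{thm:invariant}).
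\end{itemize}

\paragraph{Related works.}
For episodic continuous-time problems, \cite{BGHZ} proves a bound $\cO(\ln N\ln\ln N)$ under self-exploration. The work \cite{STZ21} proves $\cO(\ln^2N)$ under self-exploration and $\cO(\sqrt N\ln N)$ in general. For infinite-horizon regulators, local minimax lower bounds of order $\sqrt N$ appear in \cite{SF,CCK,ZS}. The closest recent results are also minimax. Liu separates logarithmic from square-root local minimax regret for structured regulators \cite{Liu1}, and finds rational minimax exponents of at most $1/2$ on fixed parameter sets \cite{Liu2}. Jia \cite{Jia} studies episodic continuous-time problems in $N^{-1/4}$-neighbourhoods of a vanishing control gain. In the minimax theory, a single uninformative parameter can force the order $\sqrt N$. In the pointwise theory it takes a curve of them, tangent to the uninformative directions. We are not aware of an earlier classification of pointwise regret for LQ problems.

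The distinction between pointwise and minimax rates goes back to the superefficiency of Hodges and Le Cam \cite{LeCam}, and it is the starting point of the universal learning theory of \cite{BHM}. Several of our tools are borrowed. Selecting the first closed set in a list that is compatible with the data is a device from hypothesis testing \cite{Cover,DP}. The confidence balls come from the method of mixtures \cite{APS}, and excitation triggered by a small eigenvalue is used in \cite{JP}. The lower bounds combine the change of measure of \cite{LR} with the comparison between information and regret of \cite{SF,ZS}. The role of perturbations that preserve the closed loop was recognised in \cite{Pol}, and our almost-everywhere logarithmic bound is in the spirit of \cite{Ris}.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} gives the setting, the algorithm and the results. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:upper} analyses the algorithm, and Section \ref{sec:arcs} locates the blind arcs. Two technical lemmas are proved in Appendix \ref{sec:app}.

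\paragraph{Notation:}
The parameter space is $\Par=\sR^{d_x\times(d_x+d_a)}$, with dimension $D$, Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\theta=(A,B)$ for its points, $\Delta=(\Delta_A,\Delta_B)$ for directions, and $\partial_\Delta$ for the directional derivative in $\theta$. The smallest eigenvalue is $\Lambda_{\min}$, and $\succeq$ is the semidefinite order. Throughout, $\omega:\sN\to[1,\infty)$ is a fixed nondecreasing unbounded function. Constants in $\cO(\cdot)$ may depend on the parameter.

\section{Problem formulation and main results}\label{sec:main}

\subsection{LQ-RL with Gaussian policies}

\paragraph{LQ control.}
For $\theta\in\Par$ and a $d_x$-dimensional Brownian motion $W$, an $\sR^{d_a}$-valued control $a$ drives the state
\begin{equation}\label{eq:state}
\d X_t=\theta Z_t\,\d t+\bar\sigma_t\,\d W_t,\quad t\in[0,T],\qquad X_0=x_0,\qquad Z_t=\begin{psmallmatrix}X_t\\a_t\end{psmallmatrix}.
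\end{equation}
Its cost is $\sE[\int_0^Tf(t,X_t,a_t)\,\d t+g(X_T)]$, where
\[
f(t,x,a)=x^\top Q_tx+2a^\top S_tx+a^\top R_ta+2p_t^\top x+2q_t^\top a,\qquad g(x)=x^\top Mx+2\bar m^\top x.
\]
Everything except $\theta$ is known. The following assumption is in force throughout.

\begin{Assumption}\label{H}
The functions $\bar\sigma,Q,S,R,p,q$ are continuous, and $Q_t,R_t,M$ are symmetric. For all $t$, the matrix $\bar\sigma_t$ is invertible and $R_t\succ0$. The matrices $M$ and $Q_t-S_t^\top R_t^{-1}S_t$, $t\in[0,T]$, are positive semidefinite, and at least one of them is positive definite.
\end{Assumption}

In the scalar case this is the standing assumption of \cite{STZ}, except that it excludes the case in which both $M=0$ and $Q\equiv S^2/R$. The optimal policy is $\phi^\theta(t,x)=K^\theta_tx+k^\theta_t$ (see \cite[Chapter 6]{YZ}), where, omitting $\theta$ and $t$,
\begin{equation}\label{eq:riccati}
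\begin{aligned}
K&=-R^{-1}(B^\top P+S),&\qquad \dot P+A^\top P+PA-K^\top RK+Q&=0,&\quad P_T&=M,\\
k&=-R^{-1}(B^\top\eta+q),& \dot\eta+A^\top\eta-K^\top Rk+p&=0,& \eta_T&=\bar m.
\end{aligned}
\end{equation}
We denote by $X^\theta$ and $Z^\theta$ the processes in \eqref{eq:state} under this policy.

\paragraph{Algorithms and regret.}
Episodes are driven by independent Brownian motions $W^1,W^2,\dots$. An \emph{algorithm} chooses $a^m_t$ as a progressively measurable functional of an independent random seed $U$, the paths $X^1,\dots,X^{m-1}$, and the path $X^m$ up to time $t$. We require that, for every $\theta$, the resulting equations have unique strong solutions with $\int_0^T|a^m_t|^2\d t<\infty$ a.s. The regret $\cR_N(\theta)$ is the expected cost of the first $N$ episodes minus $N$ times the optimal cost. It is set to $\infty$ if one of these controls is not square integrable. Completing the square gives
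\begin{equation}\label{eq:regret}
\cR_N(\theta)=\sum_{m=1}^N\sE_\theta[\Gamma^\theta_m],\qquad
\Gamma^\theta_m\coloneqq\int_0^T\big|R_t^{1/2}\big(a^m_t-\phi^\theta(t,X^m_t)\big)\big|^2\d t.
\end{equation}
In particular, $\cR_N(\theta)$ is nondecreasing in $N$.

Define the information operator $G_m$ on $\Par$ and the log-likelihood $\cL_m$ of the $m$-th episode by
\[
\langle\Delta,G_m\Delta\rangle=\int_0^T|\bar\sigma_t^{-1}\Delta Z^m_t|^2\d t,\qquad
\cL_m(\theta)=\int_0^T(\theta Z^m_t)^\top(\bar\sigma_t\bar\sigma_t^\top)^{-1}\d X^m_t-\tfrac12\langle\theta,G_m\theta\rangle.
\]
By Girsanov's theorem \cite[Chapter 7]{LS}, the laws $\sP^N_\theta$ of $(U,X^1,\dots,X^N)$ are equivalent, and $\d\sP^N_\theta/\d\sP^N_0=\exp\sum_{m\le N}\cL_m(\theta)$. Hence $\cR_N$ is a Borel function. If $\theta$ is the true parameter, then
\begin{equation}\label{eq:lik}
\cL_m(\theta+\Delta)-\cL_m(\theta)=\langle s_m,\Delta\rangle-\tfrac12\langle\Delta,G_m\Delta\rangle,\qquad
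\langle s_m,\Delta\rangle\coloneqq\int_0^T(\bar\sigma_t^{-1}\Delta Z^m_t)^\top\d W^m_t.
\end{equation}

\paragraph{Gaussian policies.}
Our lower bounds apply to all algorithms. Our upper bounds use only the optimal policies of the entropy-regularised problems in \cite{WZZ,STZ}, namely
\[
\nu^\theta_\varrho(t,x)=\cN\big(\phi^\theta(t,x),\tfrac\varrho2R_t^{-1}\big),\qquad\varrho\ge0.
\]
Following \cite{STZ}, we execute $\nu^\theta_\varrho$ by applying $a_t=\phi^\theta(t,X_t)+(\varrho/2)^{1/2}R_t^{-1/2}\xi_t$. The process $\xi$ is piecewise constant on a fixed grid of $[0,T]$, with independent standard normal values that are drawn afresh in each episode. Any grid will do, including $\{0,T\}$. The \emph{entropy budget} $\cW_N(\theta)$ is the expected sum of the weights $\varrho$ used in the first $N$ episodes.

\subsection{Information of the optimal policy}

One optimally controlled episode has the Fisher information
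\[
\|\Delta\|_\theta^2\coloneqq\sE\int_0^T|\bar\sigma_t^{-1}\Delta Z^\theta_t|^2\,\d t,\qquad\Delta\in\Par.
\]

\begin{Definition}
\begin{enumerate}[(1)]
\item A parameter $\theta$ is \emph{self-exploring} if $\|\Delta\|_\theta>0$ for all $\Delta\ne0$.
\item A \emph{blind arc} is the image of an injective real-analytic map $\gamma$ from an open interval to $\Par$ such that $\gamma'(s)\ne0$ and $\|\gamma'(s)\|_{\gamma(s)}=0$ for all $s$.
\item For $\alpha\in[0,1/2)$, a compact set $\Sigma\subset\Par$ is \emph{$\alpha$-separated} if there is $c>0$ such that
\begin{equation}\label{eq:sep}
\|\theta'-\theta\|_\theta\ge c\,|\theta'-\theta|^{1/(1-\alpha)},\qquad\forall\theta,\theta'\in\Sigma.
\end{equation}
By convention, every compact set is $\frac12$-separated.
\item A subset of $\Par$ is \emph{piecewise analytic} if it is a countable union of embedded real-analytic submanifolds, of any dimensions.
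\end{enumerate}
\end{Definition}

Open sets, semialgebraic sets and countable sets are piecewise analytic. The next lemma is proved in Appendix \ref{sec:app}.

\begin{Lemma}\label{lem:basic}
\begin{enumerate}[(1)]
\item\label{it:an} The functions $P^\theta,\eta^\theta,K^\theta,k^\theta$, in the supremum norm, and the quadratic form $\|\cdot\|_\theta^2$ are real analytic in $\theta$. Moreover, $P^\theta_0\succ0$.
\item\label{it:null} We have $\|\Delta\|_\theta=0$ if and only if $\Delta_A+\Delta_BK^\theta\equiv0$ and $\Delta_Bk^\theta\equiv0$. In that case $\partial_\Delta P^\theta\equiv0$ and $\partial_\Delta\eta^\theta\equiv0$, while $\partial_\Delta K^\theta\not\equiv0$ unless $\Delta=0$.
\item\label{it:cmp} Let $Z$ solve \eqref{eq:state} for some control $a$, and let $Z^\theta$ be driven by the same Brownian motion. Then $\int_0^T|Z_t-Z^\theta_t|^2\d t\le C\int_0^T|a_t-\phi^\theta(t,X_t)|^2\d t$, with $C$ locally bounded in $\theta$.
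\end{enumerate}
\end{Lemma}

\subsection{Scheduling the entropy weight for pointwise regret}

The algorithm takes as input a \emph{catalogue} $(\Sigma_j,\alpha_j)_{j\in\sN}$, in which each $\Sigma_j$ is an $\alpha_j$-separated compact set, possibly empty. Put $w_\ell=\min\{\ell,\lceil\omega(2^{\ell-1})\rceil\}$. At any moment, let $H=I+\sum_mG_m$ and let $\hat\theta$ maximise $\sum_m\cL_m(\theta)-\frac12|\theta|^2$, where the sums run over all completed episodes.

\begin{Algorithm}[Learning from a catalogue]\label{alg}
In stage $\ell=1,2,\dots$, do the following.
\begin{enumerate}[1.]
\item \emph{Probe.} If $\Lambda_{\min}(H)<\ell^2$, execute $\nu^0_1$ for $w_\ell$ episodes.
\item \emph{Localise.} Let $H_\ell$ be the current value of $H$, and let $\cB_\ell$ be the closed ball with centre $\hat\theta$ and radius
\[
r_\ell=2\sqrt{(\ln\det H_\ell+8\ell)/\Lambda_{\min}(H_\ell)}.
\]
Let $j_\ell$ be the first index $j$ such that $\Sigma_j\cap\cB_\ell\ne\emptyset$.
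\item \emph{Estimate.} Let $\theta_\ell$ be the lexicographically first maximiser over $\Sigma_{j_\ell}\cap\cB_\ell$ of the log-likelihood of the main block of stage $\ell-1$, which is zero if $\ell=1$. Set $\varrho_\ell=2^{-\ell/2}$ if $\alpha_{j_\ell}=1/2$, and $\varrho_\ell=0$ otherwise. If $j_\ell$ does not exist, or if $\|K^{\theta_\ell}\|_\infty+\|k^{\theta_\ell}\|_\infty>\sqrt\ell$, reset $(\theta_\ell,\varrho_\ell)$ to $(0,0)$.
\item \emph{Main block.} Execute $\nu^{\theta_\ell}_{\varrho_\ell}$ for $2^\ell$ episodes.
\end{enumerate}
\end{Algorithm}

The first theorem shows that this scheme attains every attainable polynomial order below $\sqrt N$.

\begin{Theorem}\label{thm:sets}
For any set $\Theta\subset\Par$ and any $\alpha\in(0,1/2)$, the following are equivalent.
\begin{enumerate}[(a)]
\item Some algorithm satisfies $\cR_N(\theta)=\cO(N^\alpha)$ at every $\theta\in\Theta$.
\item The set $\Theta$ is covered by countably many $\alpha$-separated compact sets.
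\item For some catalogue, Algorithm \ref{alg} satisfies $\cR_N(\theta)=\cO(N^\alpha)$ and $\cW_N(\theta)=\cO(\omega(N)\ln N)$ at every $\theta\in\Theta$.
\end{enumerate}
\end{Theorem}

Each $\alpha\in(0,1/2)$ is the best exponent for some compact set (see Section \ref{sec:disc}). For piecewise analytic sets these intermediate exponents disappear.

\begin{Theorem}\label{thm:upper}
Let $\Theta\subset\Par$ be piecewise analytic. There is a catalogue for which Algorithm \ref{alg} has the following properties at every $\theta\in\Theta$.
\begin{enumerate}[(1)]
\item If $\theta$ is self-exploring, then $\cR_N(\theta)=\cO(\ln N)$ and $\cW_N(\theta)=\cO(1)$.
\item If no blind arc contained in $\Theta$ passes through $\theta$, then $\cR_N(\theta)+\cW_N(\theta)=\cO(\omega(N)\ln N)$.
\item In all cases, $\cR_N(\theta)+\cW_N(\theta)=\cO(\sqrt N)$.
\end{enumerate}
\end{Theorem}

A lower bound at fixed parameters must allow exceptions or restrict the algorithm, since always playing $\phi^\theta$ has no regret at $\theta$.

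\begin{Theorem}\label{thm:lower}
Every algorithm has the following properties.
\begin{enumerate}[(1)]
\item\label{it:log} For Lebesgue-almost every $\theta\in\Par$, we have $\limsup_N\cR_N(\theta)/\ln N>0$.
\item\label{it:omega} Let $\theta$ not be self-exploring, and let $\beta<1$. If the regret is $\cO(N^\beta)$ at each point of a neighbourhood of $\theta$, then $\cR_N(\theta)/\ln N\to\infty$.
\item\label{it:arc} On each blind arc, $\limsup_N\cR_N(\theta)/\sqrt N>0$ for all but countably many $\theta$. For almost every $\theta$ with respect to arc length, $\cR_N(\theta)\ge\sqrt N/\ln^2N$ for all large $N$.
\item\label{it:price} If $\theta$ is not self-exploring and $\cR_N(\theta)=o(\sqrt N)$, then there is $c>0$ such that, for all large $N$,
\[
\sup_{|\theta'-\theta|\le1}\cR_N(\theta')\ge\frac{cN}{1+\cR_N(\theta)}.
\]
\end{enumerate}
\end{Theorem}

Thus a piecewise analytic set admits regret $o(\sqrt N)$ at every point if and only if it contains no blind arc, and it then admits regret $\cO(\omega(N)\ln N)$ at every point.

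\begin{proof}[Sketched proofs of Theorems \ref{thm:sets}--\ref{thm:lower}]
Consider two parameters at distance $\delta$ with $\|\theta'-\theta\|_\theta\approx\delta^\kappa$, where $1<\kappa\le2$. Their optimal policies differ by order $\delta$, and nearly optimal play needs about $N=\delta^{-2\kappa}$ episodes to tell them apart. One of them therefore incurs regret $N\delta^2=N^{1-1/\kappa}$. A pointwise bound is uniform on each of countably many sets, so it forces a separation of the form \eqref{eq:sep} on each of them. Along a blind arc, all close pairs are confusable with $\kappa=2$.

Conversely, slightly more than $\ln N$ probes find the first catalogue set containing $\theta^\star$. If this set is $\alpha$-separated with $\alpha<1/2$, the errors $e_\ell=|\theta_\ell-\theta^\star|$ of greedy play satisfy, roughly, $e_{\ell+1}^{1/(1-\alpha)}\lesssim2^{-\ell/2}+e_\ell e_{\ell+1}$. The last term is negligible because $1/(1-\alpha)<2$. Finally, analyticity allows us to cover $\Theta$ by $0$-separated sets and by sets of points on blind arcs. Full proofs are given in Sections \ref{sec:lower} and \ref{sec:upper}.
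\end{proof}

\subsection{Location of the blind arcs}

\begin{Theorem}\label{thm:scalar}
Let $d_x=d_a=1$ and $\mu=M/R_T$. A blind arc exists if and only if
\begin{equation}\label{eq:exc}
M>0,\quad p\equiv q\equiv0,\quad\bar m=0,\quad R\in C^1,\quad\text{and}\quad
c_1\coloneqq\frac{S_t}{R_t},\ \ c_2\coloneqq\frac{Q_t+\mu\dot R_t}{R_t}\ \text{ are constant in $t$}.
\end{equation}
In that case the parabola $\Pi=\{(A,B):2\mu A=(\mu B+c_1)^2-c_2\}$ is a blind arc and contains all others. Put $\Pi=\emptyset$ if \eqref{eq:exc} fails. Then, for any set $\Theta\subset\sR^2$:
\begin{enumerate}[(1)]
\item if $\Theta\cap\Pi$ is countable, some algorithm has regret $\cO(\omega(N)\ln N)$ at every point of $\Theta$;
\item otherwise, no algorithm has regret $o(\sqrt N)$ at every point of $\Theta$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:invariant}
Let $Q\succ0$ and $R\succ0$ be constant, and let $S,p,q,\bar m$ vanish. For $\theta=(A,B)$, put $\cV_\theta=\{z\in\sR^{d_x}:P^\theta_tz=Mz\text{ for all }t\}$.
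\begin{enumerate}[(1)]
\item The parameter $\theta$ fails to be self-exploring if and only if $Bv\in\cV_\theta$ for some $v\ne0$.
\item Such a parameter lies on a blind arc if and only if $B\ne0$ or $\cV_\theta\ne\{0\}$.
\item There is no blind arc if and only if $d_a=1$ and $M=0$.
\end{enumerate}
\end{Theorem}

\begin{Example}
Let $d_x=d_a=1$, $f=x^2+a^2$ and $g=Mx^2$. If $M=0$, self-exploration fails exactly on the line $B=0$, and the null direction $(0,1)$ is transversal to this line. The sets $\{|A|\le j,\,B=0\}$ and $\{|\theta|\le j,\,|B|\ge1/j\}$, $j\in\sN$, are $0$-separated and form an explicit catalogue. If $M>0$, self-exploration also fails on the parabola $2MA=M^2B^2-1$. The null direction is tangent to the parabola, and the order $\sqrt N$ cannot be removed there.
\end{Example}

\subsection{Discussions}\label{sec:disc}

\paragraph{Pointwise and worst-case regret.}
By Theorem \ref{thm:lower}\ref{it:price}, nearly logarithmic regret at a parameter that is not self-exploring entails nearly linear worst-case regret around it. As with Hodges' estimator, the bad parameters move with $N$. Our results therefore describe what pointwise bounds can achieve. They do not argue against square-root exploration when a uniform guarantee is required. We also make no claim about the computational cost of Algorithm \ref{alg} for a general catalogue.

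\paragraph{Intermediate exponents.}
Theorem \ref{thm:upper} fails for general compact sets. Let $d_x=1$, $d_a=2$, $f=x^2+|a|^2$ and $g=0$. Fix $\alpha\in(0,1/2)$, put $\kappa=1/(1-\alpha)$, and let $\Theta$ consist of the points $(0,B)$ with
\[
B=(1+y)(\cos u,\sin u),\qquad u=\sum_{i\ge1}b_i3^{-i},\qquad y=\sum_{i\ge1}b_i3^{-\kappa i},\qquad b_i\in\{0,1\}.
\]
Since $K^\theta=-B^\top P^\theta$, the quantity $\|\theta'-\theta\|_\theta$ is comparable on $\Theta$ to $|(B'-B)B^\top|$. Moreover, $(B'-B)B^\top=(1+y)(y'-y)+\cO((u'-u)^2)$. If the digits of $\theta$ and $\theta'$ first differ at a large index $i$, then $|\theta'-\theta|\asymp3^{-i}$ and, as $\kappa<2$, $\|\theta'-\theta\|_\theta\asymp3^{-\kappa i}$. Hence $\Theta$ is a finite union of $\alpha$-separated sets. For $\alpha'<\alpha$, it meets each $\alpha'$-separated set in finitely many points. As $\Theta$ is uncountable, Theorem \ref{thm:sets} shows that its best exponent is exactly $\alpha$.

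\section{Proofs of Theorem \ref{thm:lower} and of necessity in Theorem \ref{thm:sets}}\label{sec:lower}

All lower bounds follow from one inequality for pairs of parameters. Let $\cR'_N(\theta)\le\cR_N(\theta)$ be the part of the sum \eqref{eq:regret} over $N/2<m\le N$. For a matrix-valued function $F$ on $[0,T]$, put $[F]=(\int_0^Tt|F_t|^2\d t)^{1/2}$.

\begin{Lemma}\label{lem:two}
Let $\cK\subset\Par$ be compact. For distinct $\theta,\theta'\in\cK$ and $\eps>0$, write $\delta=|\theta'-\theta|$ and consider the condition
\begin{equation}\label{eq:gap}
[K^{\theta'}-K^\theta]\ge\eps\delta.
\end{equation}
\begin{enumerate}[(1)]
\item\label{it:gap} There is $\eps=\eps(\cK)\in(0,1)$ such that \eqref{eq:gap} holds whenever $\delta\le\eps$ and $\|\theta'-\theta\|_\theta\le\eps\delta$.
\item For each $\eps>0$ there are $c,C>0$, depending only on $\cK$, $\eps$ and the known coefficients, with the following property. If \eqref{eq:gap} holds, $N\ge C$ and $\cR'_N(\theta)\le cN\delta^2$, then
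\begin{equation}\label{eq:two}
\cR'_N(\theta')\ge cN\delta^2\exp\big(-CN\|\theta'-\theta\|_\theta^2-C\delta^2\cR_N(\theta)\big).
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) By Lemma \ref{lem:basic}, the continuous function $\|\Delta\|_\theta+[\partial_\Delta K^\theta]$ has a positive minimum $c_0$ over $\theta\in\cK$ and $|\Delta|=1$. Taylor's formula gives $[K^{\theta'}-K^\theta]\ge c_0\delta-\|\theta'-\theta\|_\theta-C\delta^2$, which proves the claim.

(2) We may assume $\cR_N(\theta)<\infty$. Unless indicated otherwise, sums run over $N/2<m\le N$. The function $\psi=\phi^\theta-\phi^{\theta'}$ is affine in $x$, with coefficients bounded by $C\delta$. Under $\sP_\theta$, let $X^{\theta,m}$ be the optimal state driven by $W^m$, and set
\[
Y=\sum_m\int_0^T|R_t^{1/2}\psi(t,X^{\theta,m}_t)|^2\d t.
\]
The summands are i.i.d., with second moment at most $C\delta^4$. The covariance of $X^\theta_t$ is bounded below by a multiple of $tI$, so \eqref{eq:gap} bounds their mean below by a multiple of $\delta^2$. By Chebyshev's inequality, there is $b>0$ such that $\sP_\theta(Y\ge4bN\delta^2)\ge3/4$ for $N\ge C$.

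Write $a^m-\phi^{\theta'}(X^m)=a^m-\phi^\theta(X^m)+\psi(X^m)$. Minkowski's inequality and Lemma \ref{lem:basic}\ref{it:cmp} give
\[
\Big(\sum_m\Gamma^{\theta'}_m\Big)^{1/2}\ge Y^{1/2}-C_1\Big(\sum_m\Gamma^\theta_m\Big)^{1/2}
\]
for some $C_1\ge1$. Take $c=b/(4C_1^2)$. By Markov's inequality, $\sum_m\Gamma^\theta_m\le bN\delta^2/C_1^2$ with $\sP_\theta$-probability at least $3/4$. Hence the observable event $\mathcal E=\{\sum_m\Gamma^{\theta'}_m\ge bN\delta^2\}$ satisfies
\[
\sP_\theta(\mathcal E)\ge\tfrac12,\qquad\sP_{\theta'}(\mathcal E)\le\cR'_N(\theta')/(bN\delta^2).
\]
The data-processing inequality for relative entropy now yields
\[
\mathrm{KL}(\sP^N_\theta\|\sP^N_{\theta'})\ge\sP_\theta(\mathcal E)\ln\frac1{\sP_{\theta'}(\mathcal E)}-\ln2\ge\frac12\ln\frac{bN\delta^2}{4\cR'_N(\theta')}.
\]
On the other hand, with $\Delta=\theta'-\theta$, \eqref{eq:lik} and Lemma \ref{lem:basic}\ref{it:cmp} give
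\[
\mathrm{KL}(\sP^N_\theta\|\sP^N_{\theta'})=\frac12\sum_{m=1}^N\sE_\theta\langle\Delta,G_m\Delta\rangle\le N\|\Delta\|_\theta^2+C\delta^2\cR_N(\theta).
\]
These two bounds imply \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Theorem \ref{thm:sets}]
Put $\kappa=1/(1-\alpha)\in(1,2)$. The set $\Theta$ is the union of the sets
\[
\Theta_j=\{\theta\in\Theta:|\theta|\le j,\ \cR_N(\theta)\le jN^\alpha\text{ for all }N\},\qquad j\in\sN.
\]
Fix $j$, and let $\eps,c,C$ be the constants of Lemma \ref{lem:two} for the ball of radius $j$. Choose $L\ge1$ with $jL^{-1/\kappa}<ce^{-2C}$. We claim that
\begin{equation}\label{eq:claim}
\|\theta'-\theta\|_\theta\ge(2L)^{-1/2}\delta^\kappa
\end{equation}
for all $\theta,\theta'\in\Theta_j$ whose distance $\delta$ is below some $\delta_j>0$.

Suppose that \eqref{eq:claim} fails, and take $N=\lceil L\delta^{-2\kappa}\rceil$. If $\delta$ is small, then $N\ge C$, and \eqref{eq:gap} holds by Lemma \ref{lem:two}\ref{it:gap} because $\kappa>1$. Both regrets are at most
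\[
jN^\alpha\le jL^{-1/\kappa}N\delta^2<ce^{-2C}N\delta^2.
\]
Also $N\|\theta'-\theta\|_\theta^2\le1$, and $\delta^2\cR_N(\theta)\le j(2L)^\alpha\delta^{4-2\kappa}\le1$ for small $\delta$. This contradicts \eqref{eq:two} and proves the claim.

Split $\Theta_j$ into finitely many sets of diameter less than $\delta_j$. By continuity, \eqref{eq:claim} extends to their closures, which are therefore $\alpha$-separated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Item \ref{it:log}.} Since $P^\theta_0\succ0$, we have $K^\theta_0=-R_0^{-1}S_0$ if and only if $B=0$. Thus the analytic map $\theta\mapsto K^\theta$ is not constant, and there is a unit vector $\Delta$ with $\partial_\Delta K^\theta\not\equiv0$ for almost every $\theta$. Suppose that $\cR_N=o(\ln N)$ on a set of positive measure. By Egorov's theorem, this holds uniformly on a compact set $F$ of positive measure on which $\partial_\Delta K^\theta\not\equiv0$.

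For $\theta\in F$ and large $N$, put $\theta'=\theta+N^{-1/2}\Delta$. Taylor's formula gives \eqref{eq:gap} with a fixed $\eps$, and the exponent in \eqref{eq:two} is bounded. Hence $\cR'_N(\theta)+\cR'_N(\theta')\ge c'$ for a constant $c'>0$. Integrate this over $F\cap(F-N^{-1/2}\Delta)$, whose measure tends to $\mathrm{Leb}(F)$. We obtain $\int_F\cR'_N\,\d\theta\ge c'\,\mathrm{Leb}(F)/4$ for large $N$. Summing over $N=2^i$, $i\le n$, shows that $\int_F\cR_{2^n}\,\d\theta$ grows at least linearly in $n$, a contradiction.

\emph{Items \ref{it:omega} and \ref{it:price}.} Take a unit vector $\Delta$ with $\|\Delta\|_\theta=0$. Apply Lemma \ref{lem:two} to the unit ball around $\theta$ and to $\theta'=\theta+\delta\Delta$, where $\delta\le\eps$. For $N\ge C$, we obtain
\begin{equation}\label{eq:line}
\cR_N(\theta)\le cN\delta^2\quad\Longrightarrow\quad\cR_N(\theta')\ge cN\delta^2e^{-C\delta^2\cR_N(\theta)}.
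\end{equation}
For Item \ref{it:omega}, fix a small $\delta$. The premise of \eqref{eq:line} holds for large $N$, and so $\liminf_N\cR_N(\theta)/\ln N\ge(1-\beta)/(C\delta^2)$. Now let $\delta\to0$. For Item \ref{it:price}, use \eqref{eq:line} with $\delta^2=\eps^2/(1+\cR_N(\theta))$. The premise holds for large $N$ because $\cR_N(\theta)=o(\sqrt N)$.

\emph{Item \ref{it:arc}.} It suffices to treat a compact subarc $\cK$. There $\gamma$ is bi-Lipschitz, and Taylor's formula gives $\|\theta'-\theta\|_\theta\le C\delta^2$. We claim that there are $c_*,\delta_0>0$ and $N_0$ such that
\begin{equation}\label{eq:arc}
\max\{\cR_N(\theta),\cR_N(\theta')\}\ge c_*\min\{N\delta^2,\delta^{-2}\},\qquad\theta,\theta'\in\cK,\quad0<\delta\le\delta_0,\quad N\ge N_0.
\end{equation}
To see this, apply Lemma \ref{lem:two} with $n=\min\{N,\lfloor\delta^{-4}\rfloor\}$ episodes. Either $\cR_n(\theta)>cn\delta^2$, or \eqref{eq:two} holds with an exponent bounded in modulus by a multiple of $n\delta^4\le1$. In both cases \eqref{eq:arc} follows from the monotonicity of the regret.

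Fix $n_0$, and consider the points of $\cK$ at which $\cR_N<c_*\sqrt N/2$ for all $N\ge n_0$. By \eqref{eq:arc} with $N=\lceil\delta^{-4}\rceil$, the distances between them are bounded away from zero, so there are finitely many. Taking the union over $n_0$ proves the first assertion.

For the second, put $\eps_i=i^{-3/2}$ and $F_i=\{\theta\in\cK:\cR_{2^i}(\theta)<c_*\eps_i2^{i/2}\}$. For large $i$, cut $\cK$ into $\cO(\eps_i^{1/2}2^{i/4})$ pieces of diameter at most $\eps_i^{-1/2}2^{-i/4}$. By \eqref{eq:arc}, two points of $F_i$ in the same piece are within distance $\eps_i^{1/2}2^{-i/4}$. Hence $F_i$ has length $\cO(\eps_i)$. By the Borel--Cantelli lemma, almost every $\theta\in\cK$ lies in only finitely many $F_i$. For such $\theta$, monotonicity gives $\cR_N(\theta)\ge c\sqrt N/\ln^{3/2}N$ for large $N$, which suffices.
\end{proof}

\section{Regret analysis of Algorithm \ref{alg}}\label{sec:upper}

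In Sections \ref{sec:blocks} and \ref{sec:cat}, the true parameter $\theta^\star$ is fixed, and generic constants $c,C>0$ may depend on it.

\subsection{Analysis of Gaussian policies}\label{sec:blocks}

\begin{Lemma}\label{lem:episode}
Let episode $m$ execute $\nu^\theta_\varrho$, where $|\theta|\le|\theta^\star|+1$ and $\varrho\in[0,1]$ are deterministic. Put $G=\sE[G_m]$. Then, for all $\Delta\in\Par$,
\begin{align}
\sE[\Gamma^{\theta^\star}_m]&\le C(|\theta-\theta^\star|^2+\varrho),\label{eq:loss}\\
|G^{1/2}\Delta|&\ge\|\Delta\|_{\theta^\star}-C(|\theta-\theta^\star|+\sqrt\varrho)|\Delta|,\label{eq:passive}\\
|G^{1/2}\Delta|^2&\ge c\varrho|\Delta|^2.\label{eq:active}
\end{align}
\end{Lemma}

\begin{proof}
The second moments of $X_t$ are bounded, and $(K^\theta,k^\theta)$ is locally Lipschitz in $\theta$. This gives \eqref{eq:loss}. Then \eqref{eq:passive} follows from Minkowski's inequality and Lemma \ref{lem:basic}\ref{it:cmp}.

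For \eqref{eq:active}, write $\Delta Z_t=F_tX_t+\Delta_Bv_t$, with $F_t=\Delta_A+\Delta_BK^\theta_t$ and $v_t=k^\theta_t+(\varrho/2)^{1/2}R_t^{-1/2}\xi_t$. Let $t\ge T/2$. Conditionally on $\xi$, the vector $v_t$ is deterministic and $X_t$ has covariance at least $cI$. Hence $|F_t|^2\le C\sE|\Delta Z_t|^2$, and therefore
\[
c\varrho|\Delta_B|^2\le\sE|\Delta_Bv_t|^2\le2\sE|\Delta Z_t|^2+C|F_t|^2\le C\sE|\Delta Z_t|^2.
\]
Since $|\Delta_A|\le|F_t|+C|\Delta_B|$, we get $\varrho|\Delta|^2\le C\sE|\Delta Z_t|^2$. It remains to integrate over $[T/2,T]$.
\end{proof}

The next lemma, proved in Appendix \ref{sec:app}, holds however degenerate $G$ may be.

\begin{Lemma}\label{lem:block}
Let $n$ episodes execute the same deterministic choice of $\nu^\theta_\varrho$, and put $G=\sE[G_1]$. There are an event $F$ and a random variable $\chi\ge0$, with $\sP(F^c)\le12D^2/n$ and $\sE[\chi^2]\le16D/n$, such that on $F$,
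\[
\sum_{m=1}^n\cL_m(\theta^\star+\Delta)\ge\sum_{m=1}^n\cL_m(\theta^\star)\quad\Longrightarrow\quad|G^{1/2}\Delta|\le\chi,\qquad\forall\Delta\in\Par.
\]
\end{Lemma}

\subsection{Regret for a given catalogue}\label{sec:cat}

Every policy used up to stage $\ell$ has $\|K\|_\infty+\|k\|_\infty\le C+\sqrt\ell$ and $\varrho\le1$. By Gronwall's inequality, each episode $m$ of these stages satisfies
\begin{equation}\label{eq:crude}
\sE\big[\Gamma^{\theta^\star}_m+\tr G_m\,\big|\,\text{earlier episodes}\big]\le Ce^{C\sqrt\ell}\le C'e^\ell.
\end{equation}

\begin{Lemma}\label{lem:loc}
For $r>0$, let $E_\ell=\{\theta^\star\in\cB_\ell,\ r_\ell\le r/2\}$. There is $C_r$ such that $\sP(E_\ell^c)\le C_re^{-4\ell}$ for all $\ell$.
\end{Lemma}

\begin{proof}
Let $s=\sum_ms_m$, summed over the episodes that enter $H_\ell$. Their number is a bounded stopping time. Thus $\exp(\langle s,\Delta\rangle-\frac12\langle\Delta,(H_\ell-I)\Delta\rangle)$ has expectation at most $1$ for each $\Delta$. Integrating over a standard Gaussian $\Delta$ gives
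\[
\sE\big[(\det H_\ell)^{-1/2}\exp\big(\tfrac12\langle s,H_\ell^{-1}s\rangle\big)\big]\le1.
\]
Hence $\langle s,H_\ell^{-1}s\rangle\le\ln\det H_\ell+8\ell$ with probability at least $1-e^{-4\ell}$. By \eqref{eq:lik}, $\hat\theta-\theta^\star=H_\ell^{-1}(s-\theta^\star)$. Since $H_\ell\succeq I$, on this event and for $8\ell\ge|\theta^\star|^2$,
\[
|\hat\theta-\theta^\star|\le\Lambda_{\min}(H_\ell)^{-1/2}\big(\langle s,H_\ell^{-1}s\rangle^{1/2}+|\theta^\star|\big)\le r_\ell.
\]

Next, \eqref{eq:crude} gives $\sE[\tr H_\ell]\le Ce^{2\ell}$. Thus $\ln\det H_\ell\le6D\ell$ with probability at least $1-Ce^{-4\ell}$. It remains to show that, for each fixed $b>0$, we have $\sP(\Lambda_{\min}(H_\ell)<b\ell)\le e^{-4\ell}$ for large $\ell$.

We may realise the probing episodes as an initial segment of an i.i.d.\ sequence, with information operators $\tilde G_1,\tilde G_2,\dots$. By \eqref{eq:active}, $\sE[\tilde G_1]\succ0$. The law of large numbers gives $n_0$ such that $\sum_{i\le n_0}\tilde G_i\succeq I$ with probability at least $1/2$. Hoeffding's inequality, applied to consecutive groups of $n_0$ episodes, then gives
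\[
\sP\Big(\Lambda_{\min}\Big(\sum_{i\le n}\tilde G_i\Big)<cn\Big)\le Ce^{-cn}.
\]
If $\ell\ge4b$ and $\Lambda_{\min}(H_\ell)<b\ell$, then the algorithm has probed in every stage $i\in[\ell/2,\ell]$, since $b\ell\le i^2$. It has therefore made at least $n_\ell=\lceil\ell/2\rceil w_{\lceil\ell/2\rceil}$ probes. As $n_\ell/\ell\to\infty$, the last display with $n=n_\ell$ gives the required bound.
\end{proof}

\begin{Proposition}\label{prop:cat}
Suppose that $\theta^\star$ belongs to a set of the catalogue. Let $j^\star$ be the first index with $\theta^\star\in\Sigma_{j^\star}$, and put $\alpha=\alpha_{j^\star}$.
\begin{enumerate}[(1)]
\item If $\alpha=1/2$, then $\cR_N(\theta^\star)+\cW_N(\theta^\star)=\cO(\sqrt N)$.
\item If $\alpha<1/2$, then $\cW_N(\theta^\star)=\cO(\omega(N)\ln N)$. The regret is $\cO(N^\alpha)$ if $\alpha>0$, and $\cO(\omega(N)\ln N)$ if $\alpha=0$.
\item If $\alpha<1/2$ and $\theta^\star$ is self-exploring, then $\cR_N(\theta^\star)=\cO(\ln N)$ and $\cW_N(\theta^\star)=\cO(1)$.
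\end{enumerate}
\end{Proposition}

\begin{proof}
Take $r\in(0,1]$ smaller than the distance from $\theta^\star$ to the compact set $\bigcup_{j<j^\star}\Sigma_j$. It will be decreased below. On $E_\ell$, the ball $\cB_\ell$ contains $\theta^\star$ and lies within distance $r$ of it, so $j_\ell=j^\star$. For large $\ell$, no reset occurs on $E_\ell$. We consider only such $\ell$, since the earlier stages contribute a constant by \eqref{eq:crude}. Put
\[
e_\ell=|\theta_\ell-\theta^\star|\mathbf 1_{E_\ell}\le r.
\]

\emph{Step 1: estimation error.} Apply Lemma \ref{lem:block} to the main block of stage $\ell$, conditionally on the earlier episodes, and denote the resulting objects by $\bar G_\ell,F_\ell,\chi_\ell$. On $\Omega_\ell=E_\ell\cap F_\ell\cap E_{\ell+1}$, the parameter $\theta^\star$ is a competitor in the maximisation that defines $\theta_{\ell+1}$. Hence
\begin{equation}\label{eq:pred}
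|\bar G_\ell^{1/2}(\theta_{\ell+1}-\theta^\star)|\le\chi_\ell\quad\text{on }\Omega_\ell,\qquad\sE[\chi_\ell^2]\le C2^{-\ell}.
\end{equation}
If $\alpha=1/2$, then \eqref{eq:active} gives $e_{\ell+1}^2\le C2^{\ell/2}\chi_\ell^2$ on $\Omega_\ell$.

If $\alpha<1/2$, then $\varrho_\ell=0$ on $E_\ell$. Put $\kappa=1/(1-\alpha)\in[1,2)$. By \eqref{eq:sep}, \eqref{eq:passive} and \eqref{eq:pred},
\[
c\,e_{\ell+1}^\kappa\le\|\theta_{\ell+1}-\theta^\star\|_{\theta^\star}\le\chi_\ell+Ce_\ell e_{\ell+1}\quad\text{on }\Omega_\ell,
\]
where $c$ and $C$ do not depend on $r$. Choose $r$ so that $2Cr^{2-\kappa}\le c/2$. Then either $e_{\ell+1}\le e_\ell/2$, or $Ce_\ell e_{\ell+1}\le2Ce_{\ell+1}^2\le\frac c2e_{\ell+1}^\kappa$. Consequently
\[
e_{\ell+1}^2\le\tfrac14e_\ell^2+C\chi_\ell^{2(1-\alpha)}\quad\text{on }\Omega_\ell.
\]

Off $\Omega_\ell$, we have $e_{\ell+1}^2\le\mathbf 1_{E_\ell^c}+\mathbf 1_{F_\ell^c}$. For every $\alpha\in[0,1/2]$, Jensen's inequality and Lemmas \ref{lem:block} and \ref{lem:loc} therefore give $\sE[e_{\ell+1}^2]\le\frac14\sE[e_\ell^2]+C2^{-(1-\alpha)\ell}$. By induction,
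\begin{equation}\label{eq:rate}
\sE[e_\ell^2]\le C2^{-(1-\alpha)\ell}.
\end{equation}

\emph{Step 2: summation.} The event $E_\ell$ is determined before the main block of stage $\ell$, and $\varrho_\ell\le2^{-(1-\alpha)\ell}$ on it. By \eqref{eq:loss}, \eqref{eq:crude} and \eqref{eq:rate}, this block contributes at most
\[
C2^\ell\big(2^{-(1-\alpha)\ell}+e^\ell\,\sP(E_\ell^c)\big)\le C2^{\alpha\ell}
\]
to the regret. It contributes at most $2^{\ell/2}$ to the entropy budget, and at most $2^{\ell/2}\sP(E_\ell^c)$ if $\alpha<1/2$. Each probe contributes a constant to both. For $N\ge2$, the first $N$ episodes lie within the first $L=\lceil\log_2N\rceil$ stages. These contain at most $Lw_L\le L\min\{L,\lceil\omega(N)\rceil\}$ probes. Summing over $\ell\le L$ proves (1) and (2).

\emph{Step 3: self-exploration.} In case (3), $\|\Delta\|_{\theta^\star}\ge c|\Delta|$ for all $\Delta$. Steps 1 and 2 thus apply with $\alpha$ replaced by $0$, and the main blocks contribute $\cO(\ln N)$ to the regret and $\cO(1)$ to the budget. If $r$ is small, \eqref{eq:passive} gives $\bar G_\ell\succeq cI$ on $E_\ell$. By the definition of $F_\ell$ in Appendix \ref{sec:app}, we then have $H\succeq c2^{\ell-1}I$ at the end of stage $\ell$ on $E_\ell\cap F_\ell$. For large $\ell$, stage $\ell+1$ therefore probes with probability at most $C2^{-\ell}$. Since $w_\ell\le\ell$, the expected total number of probes is finite.
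\end{proof}

\subsection{Construction of the catalogues}

\begin{proof}[End of the proof of Theorem \ref{thm:sets}]
For (b)$\Rightarrow$(c), use the given cover as the catalogue, with $\alpha_j=\alpha$ for all $j$, and apply Proposition \ref{prop:cat}. The implication (c)$\Rightarrow$(a) is immediate.
\end{proof}

\begin{Lemma}\label{lem:cover}
Every embedded real-analytic submanifold $\cM\subset\Par$ is a countable union of compact sets, each of which either is $0$-separated or consists of points lying on blind arcs contained in $\cM$.
\end{Lemma}

\begin{proof}
We use induction on $n=\dim\cM$. If $n=0$, then $\cM$ is countable, and singletons are $0$-separated. Let $n\ge1$. As countably many charts cover $\cM$, we may assume that $\cM=h(O)$, where $O\subset\sR^n$ is open and connected and $h$ is an analytic embedding. Let $\mathcal I(y)$ be the symmetric matrix of the quadratic form $v\mapsto\|h'(y)v\|^2_{h(y)}$ on $\sR^n$. It is analytic in $y$. Let $n'$ be its maximal rank, and let $\varphi$ be an $n'\times n'$ minor that is not identically zero, with $\varphi=1$ if $n'=0$.

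Consider first the open set $O'=\{\varphi\ne0\}$. If $n'=n$, then $\mathcal I$ is positive definite on $O'$. On a small closed ball around any point of $O'$, Taylor's formula gives
\[
\|h(y')-h(y)\|_{h(y)}\ge c|y'-y|-C|y'-y|^2\ge c'|h(y')-h(y)|.
\]
The image of such a ball is $0$-separated, and countably many of these balls cover $O'$. If $n'<n$, then $\mathcal I$ has constant rank on $O'$. Near each point of $O'$, Cramer's rule gives a nowhere vanishing analytic vector field with values in $\ker\mathcal I$. The map $h$ sends its short integral curves to blind arcs. Thus every point of the $\sigma$-compact set $h(O')$ lies on a blind arc in $\cM$.

Now let $\varphi(y)=0$. As $\varphi$ is analytic and $O$ is connected, some partial derivative of $\varphi$ is nonzero at $y$. Taking one of lowest order, we see that $y$ belongs to one of the sets
\[
\{\partial^\beta\varphi=0,\ \nabla\partial^\beta\varphi\ne0\},
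\]
where $\beta$ is a multi-index. These are countably many analytic submanifolds of dimension $n-1$, and the induction hypothesis applies to their images under $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:cover} to each of the manifolds that make up $\Theta$, and list the resulting compact sets. Put $\alpha_j=0$ if $\Sigma_j$ is $0$-separated, and $\alpha_j=1/2$ otherwise. A point that lies on no blind arc in $\Theta$ belongs only to sets with $\alpha_j=0$. This applies in particular to self-exploring points. The result follows from Proposition \ref{prop:cat}.
\end{proof}

\section{Proofs of Theorems \ref{thm:scalar} and \ref{thm:invariant}}\label{sec:arcs}

Both proofs use the fact that, by Lemma \ref{lem:basic}\ref{it:null}, the functions $P^\theta$ and $\eta^\theta$ do not change along a blind arc.

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
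Let $(A(s),B(s))$ be a blind arc. By Lemma \ref{lem:basic}\ref{it:null}, $A'+B'K_t=0$ and $B'k_t=0$ for all $t$. As the tangent is nonzero, $B'\ne0$. Hence $K$ is constant in $t$ and $k\equiv0$. In other words, for all $B$ in an interval,
\[
(BP_t+S_t)/R_t\ \text{ is constant in $t$},\qquad B\eta_t+q_t=0,
\]
where $P$ and $\eta$ do not depend on $B$. Comparing two values of $B$ shows that $P/R$ and $S/R$ are constant and that $\eta\equiv q\equiv0$. The equation for $\eta$ then gives $p\equiv0$ and $\bar m=0$. The terminal condition gives $P=\mu R$, and $P_0>0$ gives $\mu>0$. So $M>0$ and $R\in C^1$. The Riccati equation now reads
\[
(Q_t+\mu\dot R_t)/R_t=(\mu B+c_1)^2-2\mu A.
\]
This proves \eqref{eq:exc} and shows that the arc lies in $\Pi$.

Conversely, assume \eqref{eq:exc}. At every point of $\Pi$, the pair $P=\mu R$, $\eta=0$ solves \eqref{eq:riccati}. Thus $K\equiv-(\mu B+c_1)$ and $k\equiv0$. The tangent $(\mu B+c_1,1)$ of $\Pi$ is therefore a null direction, and $\Pi$ is a blind arc.

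If $\Theta\cap\Pi$ is countable, then $(\sR^2\setminus\Pi)\cup(\Theta\cap\Pi)$ is piecewise analytic, contains $\Theta$, and contains no blind arc. Theorem \ref{thm:upper} gives (1). Assertion (2) follows from Theorem \ref{thm:lower}\ref{it:arc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:invariant}]
After a linear change of the action variable, we may assume $R=I$. Then $K=-B^\top P$ and $k=0$. A direction is null if and only if
\begin{equation}\label{eq:nullinv}
\Delta_A=\Delta_BB^\top M\qquad\text{and}\qquad\Delta_BB^\top(P_t-M)=0\quad\text{for all }t.
\end{equation}
The second condition says that $Bv\in\cV_\theta$ for each row $v^\top$ of $\Delta_B$. This proves (1). For (2), fix a unit vector $v$ with $Bv\in\cV_\theta$. There are three cases.

Suppose that $\cV_\theta\ne\{0\}$. Write $Bv=bz$ with $b\in\sR$ and $0\ne z\in\cV_\theta$, and set
\[
B(s)=B+szv^\top,\qquad A(s)=A+(bs+s^2/2)zz^\top M.
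\]
Then $B(s)B(s)^\top=BB^\top+(2bs+s^2)zz^\top$. Since $P_tz=Mz$, the changes in $A^\top P+PA$ and in $PBB^\top P$ both equal $(2bs+s^2)Mzz^\top M$. So the same $P$ solves the Riccati equation for all $s$. Moreover, $B'(s)B(s)^\top P_t=(b+s)zz^\top M=A'(s)$. This curve is therefore a blind arc through $\theta$.

Suppose that $\cV_\theta=\{0\}$ and $B\ne0$. Then $Bv=0$. Choose $u$ with $Bu\ne0$, and put $J=uv^\top-vu^\top$, $A(s)=A$ and $B(s)=Be^{sJ}$. The product $B(s)B(s)^\top$ is constant, and hence so is $P$. Also $B'(0)=Buv^\top\ne0$ and $B'(s)B(s)^\top=BJB^\top=0$. For small $|s|$ this is a blind arc through $\theta$.

Suppose that $\cV_\theta=\{0\}$ and $B=0$, and that a blind arc passes through $\theta$. Along it $P$ does not change, and the ranges of the matrices $P_t-M$ span $\cV_\theta^\perp=\sR^{d_x}$. By \eqref{eq:nullinv}, $B'(s)B(s)^\top=0$ and $A'(s)=0$. Thus $B(s)B(s)^\top$ is constant, hence zero. The arc is then a single point, which is impossible.

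It remains to prove (3). If $d_a\ge2$, every $B$ of rank one gives a blind arc by (1) and (2). If $M\ne0$, choose $z\ne0$ and $\lambda>0$ with $Mz=\lambda Qz$, and let $\theta=(-I/(2\lambda),0)$. Then $\dot P=P/\lambda-Q$, so $z\in\cV_\theta$, and $\theta$ lies on a blind arc. Finally, let $d_a=1$ and $M=0$. Then $\cV_\theta=\{0\}$ for all $\theta$, because $P_0\succ0$. Only the parameters with $B=0$ fail to be self-exploring, and by (2) they lie on no blind arc.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(1) The equations \eqref{eq:riccati}, together with those for the mean and covariance of $X^\theta$, are continuous in $t$ and polynomial in $\theta$ and the unknowns. For real $\theta$ their solutions exist on $[0,T]$. They extend holomorphically to nearby complex $\theta$ by the usual theorem on dependence on parameters, which gives the analyticity.

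Let $\dot\Phi=(A+BK)\Phi$ with $\Phi_0=I$. By \eqref{eq:riccati},
\[
P_0=\Phi_T^\top M\Phi_T+\int_0^T\Phi^\top\big(Q+K^\top S+S^\top K+K^\top RK\big)\Phi\,\d t.
\]
The matrix in brackets dominates $Q-S^\top R^{-1}S$, so $P_0\succ0$ by (H.\ref{H}).

(2) We have $\Delta Z^\theta_t=F_tX^\theta_t+\Delta_Bk_t$ with $F=\Delta_A+\Delta_BK$. The first assertion follows because $X^\theta_t$ has a nondegenerate Gaussian law for $t>0$. Write $\tilde P=\partial_\Delta P$ and $\tilde\eta=\partial_\Delta\eta$. Differentiating \eqref{eq:riccati} gives
\begin{align*}
\tfrac{\d}{\d t}\tilde P+(A+BK)^\top\tilde P+\tilde P(A+BK)+F^\top P+PF&=0,&\tilde P_T&=0,\\
\tfrac{\d}{\d t}\tilde\eta+(A+BK)^\top\tilde\eta+F^\top\eta+P\Delta_Bk+\tilde PBk&=0,&\tilde\eta_T&=0.
\end{align*}
For a null direction, these equations give $\tilde P\equiv0$ and then $\tilde\eta\equiv0$. Hence $\partial_\Delta K_0=-R_0^{-1}\Delta_B^\top P_0$. If this vanishes, then $\Delta_B=0$ and so $\Delta_A=0$.

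(3) Put $v_t=a_t-\phi^\theta(t,X_t)$ and $Y=X-X^\theta$. Then $\dot Y=(A+BK)Y+Bv$ with $Y_0=0$, and $Z-Z^\theta$ has the components $Y$ and $KY+v$. Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Put $\hat G=\frac1n\sum_mG_m$ and $\hat s=\frac1n\sum_ms_m$. Almost surely, every $G_m$ annihilates $\ker G$ and every $s_m$ is orthogonal to it. Choose a basis $(\Delta_i)$ of $(\ker G)^\perp$ with $\langle\Delta_i,G\Delta_j\rangle=\delta_{ij}$, and define
\[
F=\{\hat G\succeq G/2\},\qquad\chi=4\Big(\sum_i\langle\hat s,\Delta_i\rangle^2\Big)^{1/2}.
\]
The $s_m$ are i.i.d.\ and centred, with covariance $G$ by It\^o's isometry. Hence $\sE[\chi^2]\le16D/n$.

The process $Z^m$ is Gaussian, and every real Gaussian variable $Y$, centred or not, satisfies $\sE[Y^4]\le3\,\sE[Y^2]^2$. Minkowski's integral inequality thus gives $\sE[\langle\Delta_i,G_m\Delta_i\rangle^2]\le3$. By the Cauchy--Schwarz inequality, the same bound holds for $\langle\Delta_i,G_m\Delta_j\rangle$. Therefore
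\[
\sE\sum_{i,j}\big(\langle\Delta_i,\hat G\Delta_j\rangle-\delta_{ij}\big)^2\le3D^2/n.
\]
On $F^c$ the sum exceeds $1/4$, so $\sP(F^c)\le12D^2/n$.

Finally, suppose that $F$ occurs and that $\theta^\star+\Delta$ has likelihood at least that of $\theta^\star$. By \eqref{eq:lik},
\[
\tfrac14|G^{1/2}\Delta|^2\le\tfrac12\langle\Delta,\hat G\Delta\rangle\le\langle\hat s,\Delta\rangle\le\tfrac14\chi\,|G^{1/2}\Delta|.\qedhere
\]
\end{proof}

\end{document}
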